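\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\speed}{speed}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title{Dimension-free approximate Cholesky factorization\\ of finite-parameter matrix families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how smoothly a triangular factor can depend on a matrix, in the spectral norm, when a reconstruction error $\delta$ is allowed. We show that every Lipschitz family of positive semi-definite $n\times n$ contractions with a fixed number of parameters has approximate Cholesky factors whose Lipschitz constant is bounded independently of $n$. No single map on all such matrices has this property: for small $\delta$ and $n\ge4$, its best possible Lipschitz constant has order $\delta^{-1}\log n$, which diagonal loading attains. As applications, positive operators on $\ell^2(\mathbb N)$ admit a norm-continuous approximate Cholesky factorization, and the group of invertible Cholesky factors on $\ell^2(\mathbb N)$ is contractible. This determines the homotopy type of the invertible group of the algebra of lower triangular operators. The dimension-free results are existence theorems in exact arithmetic.
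\end{abstract}

\section{Introduction}

Every positive definite matrix $A$ of order $n$ can be written in exactly one way as
\begin{equation}
A=LL^*,
\end{equation}
where $L=\chol(A)$ is lower triangular with positive diagonal. In many applications $A$ depends on a few parameters, such as time in a filtering problem or the hyperparameters of a kernel, while $n$ is very large. One would like the factor to vary with these parameters about as slowly as $A$ does.

Differentiating the factorization along a curve gives
\begin{equation}\label{eq:derivative}
L^{-1}\dot L=\Phi\big(L^{-1}\dot AL^{-*}\big),
\end{equation}
where $\Phi$ keeps the strictly lower triangle and half of the diagonal. This formula shows two sources of sensitivity. The inverse $L^{-1}$ is unbounded near singular matrices. Moreover, the triangular truncation $\Phi$ has norm of order $\log n$, which affects even well-conditioned matrices.

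Regularization addresses the first source. Diagonal loading factors $A+\delta I$ in place of $A$. The finite-time Cholesky method of Manavalan and Sch\"onlieb \cite{MS} replaces square roots and divisions by the states of scalar dynamical systems at a time $T$. It yields a map defined on the whole semi-definite cone, with error bounds whose constants depend on $A$. This suggests asking what \emph{any} regularization can achieve uniformly in $n$. Can some map be better conditioned than diagonal loading at the same reconstruction error? Can a small reconstruction error remove the factor $\log n$?

We show that the answer depends on whether one asks for a single map or for factors of a given family. For a single map, diagonal loading is optimal up to a constant. For a family with a fixed number of parameters, the dependence on $n$ disappears.

\subsection{Previous work}

\emph{Perturbation theory} for the exact factor is classical. The logarithmic growth of triangular truncation is in \cite{KP}, and its effect on Cholesky factors is studied in \cite{DOV,EM}. Smooth decompositions of parameter-dependent matrices of a fixed order are treated in \cite{DE}. These works do not settle our questions, because two approximate triangular factors of the same well-conditioned matrix can be far apart.

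In \emph{operator theory}, dimension-free questions about triangular matrices become questions about the norm topology of nest algebras. Kuiper \cite{Kuiper} proved that the group of all invertible operators on $\ell^2$ is contractible. For triangular operators, the published work we know of concerns connectedness, a question raised in systems theory and promoted by Arveson (see \cite{ZY}). Davidson and Orr \cite{DO} proved connectedness for nests of infinite multiplicity, and Davidson, Orr and Pitts \cite{DOP} for nests without isolated atoms of finite rank. These hypotheses exclude ordinary triangular matrices. Particular triangular operators are joined to the identity in \cite{Pitts92,ZY}. The group $K_0$ of a nest algebra was computed by Pitts \cite{Pitts89}.

Our proofs borrow several \emph{tools}. The main ones are the theorem of Marcus, Spielman and Srivastava \cite{MSS}, which Orr \cite{Orr} has applied to ideals of nest algebras, and Bott periodicity. We also use Kato's transport of projections \cite{Kato}, a telescoping device familiar from commutator theory \cite{HS}, the diagonalization of idempotents by triangular factorization \cite{LP,Pitts89}, and an orthogonality property modelled on the stability criterion of Hjelmborg and R\o rdam \cite{HR}. The lower bound for a single map linearizes a Lipschitz map by averaging, an idea that goes back to Lindenstrauss \cite{Lin}.

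\subsection{Contributions}

All norms are spectral norms unless marked otherwise. The results hold over both $\mathbb R$ and $\mathbb C$.
\begin{enumerate}
\item Consider a positive definite family on $[0,1]^d$ that varies at relative rate at most $\Lambda$, where $\Lambda\ge1$. For $\delta\le1/4$, it has triangular factors with relative error $\delta$ that vary at relative rate at most $C_d\Lambda\min\{\delta^{-1},\log 2n\}$. For factors that are exact at the origin, this is optimal up to the constant $C_d$ (Theorem~\ref{thm:pd}). Semi-definite contractions are covered by Corollary~\ref{cor:psd}.
\item Let $n\ge4$ and let $\delta$ be below an absolute constant. Every map that assigns to each $0\preceq A\preceq I$ a triangular factor with nonnegative diagonal and error at most $\delta$ has Lipschitz constant at least $c\,\delta^{-1}\log n$. Diagonal loading attains this order (Theorem~\ref{thm:map}).
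\item On $\ell^2(\mathbb N)$, the Cholesky factors of any nonempty open convex set of positive invertible operators form a contractible set. Consequently, the invertible group of the lower triangular algebra deformation retracts onto the diagonal unitaries, and there is a norm-continuous approximate Cholesky map on all positive operators (Theorem~\ref{thm:operators}).
\end{enumerate}
Section~\ref{sec:families} treats families and Section~\ref{sec:map} treats single maps. Section~\ref{sec:applications} gives applications to finite-time flows and to operators.

\section{Approximate Cholesky factorization of families}\label{sec:families}

Let $\mathcal A_n=\{A:0\preceq A\preceq I\}$, and let $\G_n$ be the group of $n\times n$ lower triangular matrices with positive diagonal. The cube $\Omega_d=[0,1]^d$ carries the maximum norm $|\cdot|$. We use the classical estimate \cite{KP,EM}
\begin{equation}\label{eq:gamma}
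\gamma_n:=\max\{\|\Phi(E)\|:E=E^*,\ \|E\|=1\}\asymp\log 2n .
\end{equation}
The \emph{defect} of an invertible matrix measures how far it is from being unitary:
\[
\beta(L):=\log\max\{\|L\|,\|L^{-1}\|\}=\tfrac12\|\log LL^*\|.
\]
It satisfies $\beta(LM)\le\beta(L)+\beta(M)$. If $L\in\G_n$ and $\beta(L)\le\eps\le1$, then $L^{-1}=L^*+O(\eps)$, and the diagonal entries of $L$, being eigenvalues, are $1+O(\eps)$. Nevertheless, $L$ can be far from $I$ when $n$ is large.

A map into $\G_n$ is a \emph{$(K,\eps)$-map} if it is $K$-Lipschitz and all its values have defect at most $K\eps$. The Cholesky factors of two relatively close matrices differ by a factor of small defect. To interpolate between exact factors on a grid, it therefore suffices to extend $(K,\eps)$-maps from the boundary of a cube to its interior. We do this first for intervals and then for all cubes.

\subsection{Choosing signs}

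Let $v_1,\dots,v_r$ be independent, finitely supported random vectors in $\mathbb C^m$ with $\mathbb E\|v_i\|^2\le b$. Theorem~1.4 of \cite{MSS} states that if $\sum\mathbb Ev_iv_i^*=I$, then $\|\sum v_iv_i^*\|\le(1+\sqrt b)^2$ with positive probability. Rescaling and adding short deterministic vectors gives
\begin{equation}\label{eq:mss}
\sum_i\mathbb Ev_iv_i^*\preceq aI\quad\Longrightarrow\quad\big\|[v_1\ \cdots\ v_r]\big\|\le\sqrt a+\sqrt b\quad\text{for some outcome.}
\end{equation}
A \emph{sign matrix} is a diagonal matrix with entries $\pm1$. Given $H\succeq0$, apply \eqref{eq:mss} to the columns of $\binom{H^{1/2}}{H^{1/2}D}$, where $D$ has independent uniform signs. The expected sum is $H\oplus H$, so some sign matrix satisfies
\begin{equation}\label{eq:signs}
\|H+DHD\|\le\Big(\|H\|^{1/2}+\big(2\max_kH_{kk}\big)^{1/2}\Big)^2 .
\end{equation}

\subsection{Paths of nearly unitary factors}

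In this subsection $\eps$ is smaller than an absolute constant, and all implied constants are absolute. We write $L\sim M$ if $L$ and $M$ are the endpoints of a $(K,\eps)$-map on $[0,1]$ with an absolute constant $K$. A bounded number of such relations can be chained or multiplied. \emph{Any} number of them with the same $K$ can be combined in a direct sum.

For a set $S$ of $m$ indices and $B\in\G_m$, let $B[S]$ equal $B$ on $S\times S$, in the natural order, and the identity elsewhere. Two disjoint sets $S=\{s_1<\dots<s_m\}$ and $S'=\{s_1'<\dots<s_m'\}$ \emph{interlace} if $\max(s_i,s_i')<\min(s_{i+1},s'_{i+1})$ for all $i<m$.

When the indices are divided into consecutive blocks of size $q$, we write $\Delta$ for the block diagonal part. On block lower triangular matrices, $\Delta$ is contractive and multiplicative.

\begin{lemma}[Local rotations]\label{lem:rotate}
Let $q\le6$, $L\in\G_{qm}$ and $B\in\G_m$, with $\beta(L),\beta(B)\le\eps$.
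\begin{enumerate}
\item[(a)] $\Delta(L)\sim I$, and $L\sim L^\circ:=\Delta(L)^{-1}L$.
\item[(b)] If $W$ is block diagonal with blocks in $SO(q)$ and $WLW^*\in\G_{qm}$, then $L\sim WLW^*$.
\item[(c)] If $S,S'$ interlace and $D$ is a sign matrix, then $B[S]\sim B[S']$ and $B[S]\sim(DBD)[S]$, by paths supported in $S\cup S'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each diagonal block $M$ of $L$ has defect at most $\eps$. So does every point of the path $\chol((MM^*)^t)$, $0\le t\le1$, whose derivative is $O(\eps)$ by \eqref{eq:derivative}. This proves (a).

For (b), write $W=e^{X}$ with $X$ real, skew-symmetric and block diagonal, and $\|X\|\le\pi$. The matrices $e^{tX}L^\circ e^{-tX}$ are block lower triangular with identity diagonal blocks, so they lie in $\G_{qm}$. They have constant defect and bounded derivative, and they join $L^\circ$ to $(WLW^*)^\circ$. Now use (a).

Part (c) is (b) on $S\cup S'$ with $q=2$, where the blocks of $W$ are quarter turns or $\pm I_2$.
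\end{proof}

The next lemma reduces the number of indices on which a factor acts.

\begin{lemma}[Reducing the support]\label{lem:thin}
Let $3\le q\le6$ and $L\in\G_{qm}$ with $\beta(L)\le\eps$. Then $L\sim B[S]$ for some $B$, where $S=\{i:i\not\equiv1\bmod q\}$.
\end{lemma}

\begin{proof}
We first separate a set of columns from a set of coordinate directions, and then rotate the former onto the latter. By Lemma~\ref{lem:rotate}(a) we may assume that $\Delta(L)=I$ and $\beta(L)\le2\eps$. Let $S_a=\{i:i\equiv a\bmod q\}$, and let $E_a$ be the $qm\times m$ coordinate isometry onto $S_a$.

\step{Step 1: Separation.}
In the $i$th block, let $b_i$ be the first or the third index with equal probability, independently, and set $v_i=E_2^*Le_{b_i}$. Then $\sum\mathbb Ev_iv_i^*\preceq\frac12\|L\|^2I$. Since $L$ has unit diagonal, $\|v_i\|^2\le\|L\|^2-1=O(\eps)$. By \eqref{eq:mss}, some outcome has $\|[v_1\cdots v_m]\|\le2^{-1/2}+O(\sqrt\eps)$. Use Lemma~\ref{lem:rotate}(b) to turn each selected index into the first of its block, fixing the second. We may then assume
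\[
\|E_2^*LE_1\|\le3/4 .
\]

\step{Step 2: A path of idempotents.}
For $0\le\theta\le\pi/2$, write $c=\cos\theta$ and $s=\sin\theta$, and define
\[
v=cLE_1+sE_2,\qquad w=cE_1^*L^{-1}+sE_2^*,\qquad u=cE_1+sE_2 .
\]
The matrix $wv=I+cs(E_1^*L^{-1}E_2+E_2^*LE_1)$ is unit lower triangular, and $\|wv-I\|\le4/5$. Hence $p=v(wv)^{-1}w$ is a block lower triangular idempotent with
\[
p(0)=LE_1E_1^*L^{-1},\qquad p(\pi/2)=E_2E_2^*,\qquad\Delta(p)=uu^* .
\]
Both $p$ and $\dot p$ are bounded. They are Hermitian up to $O(\eps)$, because $w=v^*+O(\eps)$ and $\dot w=\dot v^*+O(\eps)$.

\step{Step 3: Transport.}
Put $Y=\dot pp-p\dot p$, and solve $\dot\Theta=Y\Theta$ with $\Theta(0)=I$. Since $Y$ is bounded and $Y+Y^*=O(\eps)$, the path $\Theta$ has bounded derivative and defect $O(\eps)$. The identity $Yp-pY=\dot p$ gives $\Theta p(0)\Theta^{-1}=p$.

Moreover, $\Delta(Y)=\dot uu^*-u\dot u^*=E_2E_1^*-E_1E_2^*$. Thus $R=\Delta(\Theta)$ is orthogonal and $RE_1=u$. The path $R^*\Theta L$ has identity diagonal blocks, so it lies in $\G_{qm}$. Its endpoint $M$ satisfies $L\sim M$ and
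\[
ME_1E_1^*M^{-1}=R(\pi/2)^*E_2E_2^*R(\pi/2)=E_1E_1^* .
\]
Therefore $M=B_1[S_1]B_2[S]$, where $B_1,B_2$ have defect $O(\eps)$. By Lemma~\ref{lem:rotate}(c), $M\sim B_1[S_2]B_2[S]$, which is supported in $S$.
\end{proof}

This operation can multiply the defect by a constant. The next lemma recovers the loss without enlarging the final support.

\begin{lemma}[Reducing the defect]\label{lem:flip}
Let $L\in\G_m$ have unit diagonal and $\beta(L)\le\eps$. There is $L'\in\G_m$ with unit diagonal and $\beta(L')\le\frac23\eps$ such that, whenever $S,S'$ interlace, $L[S]\sim L'[S]$ by a path supported in $S\cup S'$.
\end{lemma}

\begin{proof}
We define a move that averages $\log LL^*$ over a sign change, and apply it fifteen times. For a matrix $H$, let $\rho(H)=\max_k\|He_k\|$.

\step{Step 1: One move.}
Suppose that $L$ has unit diagonal and defect $O(\eps)$. Set
\[
H=\tfrac12\log LL^*,\qquad L_1=\chol(e^H)=e^{H/2}V,\qquad L_2=L_1^{-1}L,\qquad N=V^*HV .
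\]
Here $V$ is unitary, $L_1=Ve^{N/2}$ and $L_2L_2^*=e^N$. For a sign matrix $D$, put $\tilde L=L_1DL_2D$. This matrix has unit diagonal, and $L[S]\sim\tilde L[S]$ by Lemma~\ref{lem:rotate}(c) applied to $L_2$. From $\tilde L\tilde L^*=Ve^{N/2}e^{DND}e^{N/2}V^*$ we get
\begin{equation}\label{eq:move}
\tilde H:=\tfrac12\log\tilde L\tilde L^*=\tfrac12V(N+DND)V^*+O(\eps^2).
\end{equation}
In particular, $\|\tilde H\|\le\|H\|+O(\eps^2)$.

Since $V_{kk}=1+O(\eps)$, both $Ve_k$ and $V^*e_k$ lie within $O(\sqrt\eps)$ of $e_k$. Conjugating a matrix of norm $O(\eps)$ by $V$ or $V^*$ therefore changes $\rho$ and the diagonal entries by $O(\eps^{3/2})$.

The $k$th pivot of $e^{2H}$ equals $1$. It differs from $(e^{2H})_{kk}$ by a Schur complement term of size $O(\eps^2)$. Hence $H_{kk}=O(\eps^2)$ and $N_{kk}=O(\eps^{3/2})$.

\step{Step 2: Shrinking the columns.}
Choose $D$ to maximize $\sum_{D_{ii}\ne D_{kk}}|N_{ik}|^2$. Changing one sign cannot increase this sum. So in each column, at least half of the squared off-diagonal mass cancels in $\frac12(N+DND)$. By Step~1,
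\[
\rho(\tilde H)\le2^{-1/2}\rho(H)+O(\eps^{3/2}).
\]
After fourteen such moves, $\rho(H)\le\eps/128+O(\eps^{3/2})$ and $\|H\|\le\eps+O(\eps^2)$.

\step{Step 3: Shrinking the norm.}
For the last move, choose $D$ by applying \eqref{eq:signs} to $|N|=(N^2)^{1/2}$. Its diagonal entries are at most $\rho(N)$, and $\pm(N+DND)\preceq|N|+D|N|D$. Thus \eqref{eq:move} gives
\[
\|\tilde H\|\le\tfrac12\big(1+\tfrac18\big)^2\eps+O(\eps^{3/2})\le\tfrac23\eps .\qedhere
\]
\end{proof}

\begin{proposition}[One parameter]\label{prop:path}
If $L\in\G_n$ and $\beta(L)\le\eps$, then $L\sim I$.
\end{proposition}

\begin{proof}
We shrink the support about $\log n$ times, and then carry out all these deformations simultaneously on disjoint sets. Passing to a leading block increases neither defects nor Lipschitz constants. After padding with an identity matrix, we may therefore assume $n=2\cdot3^J$ with $J\ge1$.

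\step{Step 1: Descent.}
Apply Lemma~\ref{lem:thin} with $q=6,5,4,3$. This leaves a matrix of defect $O(\eps)$ supported on the indices $5,6\bmod6$. By Lemma~\ref{lem:rotate}(b), move it to the indices $3,6\bmod6$. Normalize its diagonal by Lemma~\ref{lem:rotate}(a) with $q=1$. A bounded number of applications of Lemma~\ref{lem:flip}, with $S'=\{2,5,8,\dots\}$, returns the defect to at most $\eps$.

The construction can now be repeated with the same constants. Starting from $L_0=L$, we obtain $L_j\in\G_{n/3^j}$ with $\beta(L_j)\le\eps$ and
\begin{equation}\label{eq:descent}
L_j\sim L_{j+1}[\{3,6,9,\dots\}],\qquad0\le j<J .
\end{equation}
Also $L_J\sim I$, since $L_J$ has order two.

\step{Step 2: Telescoping.}
For $1\le j\le J$, define the pairwise disjoint sets
\[
P_j=\{3^jk-3^{j-1}:1\le k\le n/3^j\},\qquad Q_j=\{3^jk-2\cdot3^{j-1}:1\le k\le n/3^j\}.
\]
The sets $P_j$ and $Q_j$ interlace. For $j<J$, the set $P_{j+1}$ interlaces with the set of every third element of $Q_j$. Hence \eqref{eq:descent} and Lemma~\ref{lem:rotate}(c) give $L_j[Q_j]\sim L_{j+1}[P_{j+1}]$ within $Q_j\cup P_{j+1}$. Taking direct sums twice,
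\[
\prod_{j=1}^JL_j[P_j]\ \sim\ \prod_{j=1}^JL_j[Q_j]\ \sim\ \prod_{j=2}^JL_j[P_j].
\]
The last product has defect at most $\eps$. Multiplying by its inverse gives $L_1[P_1]\sim I$. Finally, $L\sim L_1[P_1]$ by \eqref{eq:descent} and Lemma~\ref{lem:rotate}(c).
\end{proof}

\subsection{Several parameters}

The preceding construction cannot simply be applied to each member of a family. Its sign choices are discontinuous, and its exact factorizations are not uniformly continuous in $n$. Instead, we identify the obstructions to extension with the $K$-groups of a $C^*$-algebra, and show that these vanish.

For a real or complex $C^*$-algebra $\J$, let $U_m(\J)$ be the group of unitaries in $1+M_m(\J)$, embedded in $U_{m+1}(\J)$ by $u\mapsto u\oplus1$. Let $\J_{\mathbb C}$ be the complexification in the real case, and $\J$ itself in the complex case. We use the following known fact:
\begin{equation}\label{eq:bott}
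K_0(\J_{\mathbb C})=K_1(\J_{\mathbb C})=0\quad\Longrightarrow\quad\varinjlim_m\pi_k(U_m(\J))=0\quad\text{for all }k\ge0 .
\end{equation}
The direct limit is $K_{k+1}(\J)$, so the complex case is Bott periodicity \cite{Bla}. In the real case, the real and complex $K$-groups lie in a long exact sequence whose remaining map is multiplication by a nilpotent class. The vanishing of the complex groups therefore forces that of the real ones \cite{Kar,Schick}.

\begin{theorem}[Extension]\label{thm:fill}
For every $d\ge1$ and $K\ge1$ there are $K'$ and $\eps_0>0$ such that, for all $n$ and all $0<\eps\le\eps_0$, every $(K,\eps)$-map $\partial\Omega_d\to\G_n$ extends to a $(K',\eps)$-map $\Omega_d\to\G_n$.
\end{theorem}

\begin{proof}
Suppose not. Then for each $j$ there are $n_j$, $\eps_j\le1/j$ and a $(K,\eps_j)$-map $f_j:\partial\Omega_d\to\G_{n_j}$ with no $(j,\eps_j)$-extension. We assemble these maps into one map with values in a $C^*$-algebra, extend it there, and return to matrices.

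\step{Step 1: The algebra.}
Let $\mathcal Q$ be the $C^*$-algebra of bounded sequences of matrices of orders $n_j$, modulo sequences tending to zero. Let $\J_0\subset\mathcal Q$ consist of the classes of strictly lower triangular sequences $(X_j)$ for which there is another strictly lower triangular sequence $(X_j^\sharp)$ with
\[
\|X_j^*-X_j^\sharp\|=O(\eps_j).
\]
In this proof, implied constants may depend on the sequences but not on $j$. The set $\J_0$ is a $*$-algebra, and we let $\J$ be its closure. The complexification of the real version of $\J$ is the complex version. We record three properties.
\begin{enumerate}
\item[(i)] If $L_j\in\G_{n_j}$ and $\beta(L_j)=O(\eps_j)$, then $(L_j)$ defines a unitary in $1+\J_0$. Take for $X_j$ and $X_j^\sharp$ the strictly lower parts of $L_j$ and $L_j^{-1}$.
\item[(ii)] Multiplication on either side by a sequence of sign matrices preserves $\J$. The diagonal of any sequence representing an element of $\J$ tends to zero in norm.
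\item[(iii)] $M_m(\J)$ is the algebra $\J$ associated with the orders $mn_j$. Indeed, after interleaving indices, an $m\times m$ array of strictly lower triangular matrices is a strictly block lower triangular matrix. Conversely, every entry of $X_j$ and $X_j^\sharp$ is $O(\eps_j)$, so their $m\times m$ diagonal blocks can be deleted.
\end{enumerate}
By (i), the maps $f_j$ define a continuous map $f:\partial\Omega_d\to U_1(\J)$.

We will also need a triangular substitute for the polar decomposition. Suppose that $g_j,g_j^\sharp\in\G_{n_j}$ satisfy $g_j^\sharp=g_j^*+O(\eps_j)$ and $\|g_j^*g_j-I\|\le1/3$. For large $j$, the binomial series defines
\begin{equation}\label{eq:polar}
\hat g_j=g_j\big(g_j^\sharp g_j\big)^{-1/2}\in\G_{n_j}.
\end{equation}
This matrix is within $O(\eps_j)$ of the unitary $g_j(g_j^*g_j)^{-1/2}$. Hence $\beta(\hat g_j)=O(\eps_j)$.

\step{Step 2: $K_1$ vanishes.}
In this step and the next, the scalars are complex. By (iii), it suffices to connect each $u\in U_1(\J)$ to $1$. Approximate $u$ by an element of $1+\J_0$ and apply \eqref{eq:polar}. This gives a unitary close to $u$, hence in the same component, that is represented by triangular matrices of defect $O(\eps_j)$. Proposition~\ref{prop:path} joins these matrices to $I$ by uniformly Lipschitz paths of defect $O(\eps_j)$. By (i), these define a path in $U_1(\J)$.

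\step{Step 3: $K_0$ vanishes.}
By (iii), it suffices to show that a projection $p\in e+\J$ is equivalent to $e$, where $e=(e_j)$ is a sequence of diagonal projections. Approximate $p$ closely by the class of $e_j+X_j$, with $(X_j)$ as in Step~1. Replacing $X_j$ by $\frac12(X_j+X_j^\sharp)$, we may assume $X_j=X_j^*+O(\eps_j)$.

For large $j$, let $p_j$ be the Riesz projection of $e_j+X_j$ for the circle $|z-1|=1/2$. It is a lower triangular idempotent with diagonal $e_j$. It is within $O(\eps_j)$ of the corresponding spectral projection of the Hermitian part of $e_j+X_j$. Its class is thus a projection close to $p$, and hence equivalent to $p$. Put
\[
S_j=p_jp_j^*+(I-p_j)(I-p_j)^*=I+O(\eps_j),\qquad L_j=\chol(S_j).
\]
Since $p_jS_j=S_jp_j^*$, the lower triangular matrix $L_j^{-1}p_jL_j$ is Hermitian. It therefore equals its diagonal $e_j$. By (i), the sequence $(L_j)$ implements the required equivalence.

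\step{Step 4: Removing the stabilization.}
We return to the original field. By \eqref{eq:bott}, $f\oplus1$ extends to a continuous map $u:\Omega_d\to U_{2^r}(\J)$ for some $r$. We show that $r$ can be lowered to $0$. By (iii) and induction, it suffices to treat $r=1$.

The entries of the matrices $u(x)-1$ and their adjoints form a compact set $\mathcal S\subset\J$. Let $(a_i)$ be dense in $\mathcal S$, and represent $h=\sum2^{-i}a_ia_i^*$ by matrices $H_j\succeq0$. By (ii), their diagonal entries are bounded by positive numbers $\rho_j\to0$. Let $Q_j$ be the spectral projection of $H_j$ for $[\sqrt{\rho_j},\infty)$. Its diagonal entries are at most $\sqrt{\rho_j}$.

For a nonzero orthogonal projection $Q$ we have $\|Q+DQD\|=1+\|QDQ\|$. So \eqref{eq:signs} provides sign matrices with $\|Q_jD_jQ_j\|\to0$. The classes $Q,D\in\mathcal Q$ satisfy $Qh=h$ and $QDQ=0$. Consequently, $\mathcal S$ lies in the $*$-algebra $\mathcal B=\{a\in\J:Qa=aQ=a\}$, and $aDb=0$ for all $a,b\in\mathcal B$. It follows that
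\[
\phi\begin{pmatrix}a_{11}&a_{12}\\a_{21}&a_{22}\end{pmatrix}=a_{11}+a_{12}D+Da_{21}+Da_{22}D
\]
is a $*$-homomorphism from $M_2(\mathcal B)$ to $\J$, with $\phi(a\oplus0)=a$. Thus $1+\phi(u-1)$ is an extension of $f$ with values in $U_1(\J)$. We call it $u$ again.

\step{Step 5: Return to matrices.}
Let $\varpi$ be the radial projection onto $\partial\Omega_d$ from the center of the cube. Choose a thin neighborhood $O_0$ of the boundary on which $\|u-f\circ\varpi\|<1/10$. Cover the rest of the cube by finitely many open sets $O_i$, disjoint from the boundary, on each of which $u$ is within $1/10$ of the class of a sequence $(I+X_{ij})_j$ in $1+\J_0$. With a subordinate Lipschitz partition of unity $(\chi_i)$, define
\[
g_j=\chi_0\,(f_j\circ\varpi)+\sum_{i\ge1}\chi_i(I+X_{ij}),\qquad
g_j^\sharp=\chi_0\,(f_j\circ\varpi)^{-1}+\sum_{i\ge1}\chi_i(I+X_{ij}^\sharp).
\]
These maps are uniformly Lipschitz, and $g_j^\sharp=g_j^*+O(\eps_j)$ uniformly on the cube. The class of $(g_j(x))$ is within $1/10$ of a unitary. By equicontinuity, $\|g_j^*g_j-I\|\le1/3$ on the whole cube for large $j$.

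Formula \eqref{eq:polar} now gives $(K',\eps_j)$-maps $\hat g_j$, with $K'$ independent of $j$. On the boundary, $g_j^\sharp g_j=I$, so $\hat g_j=f_j$. For large $j\ge K'$ this contradicts the choice of $f_j$.
\end{proof}

\subsection{Dependence on $n$ and $\delta$}

We can now factor families. For a Lipschitz map $L$ from a cube into $\G_n$, define
\[
\speed(L)=\operatorname*{ess\,sup}_x\max_i\|L(x)^{-1}\partial_iL(x)\|.
\]

\begin{theorem}[Positive definite families]\label{thm:pd}
For each $d\ge1$ there is a constant $C_d$ with the following property. Let $n\ge1$, $\Lambda\ge1$ and $0<\delta\le1/4$. Let $A(x)$, $x\in\Omega_d$, be positive definite matrices of order $n$ with
\begin{equation}\label{eq:rate}
A(x)\preceq e^{\Lambda|x-y|}A(y)\qquad\text{for all }x,y .
\end{equation}
Then there is a Lipschitz map $L:\Omega_d\to\G_n$ such that
\begin{equation}\label{eq:track}
L(0)=\chol(A(0)),\qquad e^{-\delta}A(x)\preceq L(x)L(x)^*\preceq e^{\delta}A(x)\quad\text{for all }x,
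\end{equation}
and
\[
\speed(L)\le C_d\,\Lambda\min\{\delta^{-1},\log2n\}.
\]
If $\chol(A)$ has speed at most $\Lambda$ on each face of $\partial\Omega_d$, which is vacuous for $d=1$, then $L$ can be chosen equal to $\chol(A)$ on $\partial\Omega_d$.

Conversely, there is an absolute constant $c>0$ such that, for all such $d,n,\Lambda,\delta$, some family satisfying \eqref{eq:rate} forces $\speed(L)\ge c\Lambda\min\{\delta^{-1},\log2n\}$ for every Lipschitz $L$ satisfying \eqref{eq:track}.
\end{theorem}

\begin{proof}
By \eqref{eq:derivative}, the exact factor $M=\chol(A)$ has speed at most $\gamma_n\Lambda$. We obtain the bound $C_d\Lambda/\delta$ by interpolating $M$ on a grid, and then prove the converse.

\step{Step 1: Interpolation.}
Divide $\Omega_d$ into cubes of side $h$, and put $\eps=\Lambda h\le1$. If $x,y$ lie in one cell, then \eqref{eq:rate} gives
\begin{equation}\label{eq:cell}
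\beta(M(x)^{-1}M(y))\le\eps/2 .
\end{equation}
Set $L=M$ at the vertices. We extend $L$ over faces of increasing dimension $k$, maintaining the following property: for each $k$-face and each of its vertices $x$, the rescaled map
\[
z\longmapsto M(x)^{-1}L(x+hz)
\]
on that face is a $(K_k,\eps)$-map, where $K_k$ depends only on $d$.

Suppose that this holds for $k$, and fix a vertex $x$ of a $(k+1)$-face. By \eqref{eq:cell}, changing the base vertex at most doubles the constant. Hence the rescaled map on the boundary of this face is a $(K,\eps)$-map with $K$ depending only on $d$. Theorem~\ref{thm:fill} extends it, provided that $\eps$ is small in terms of $d$. One more change of base vertex completes the induction.

Under the additional boundary hypothesis, the rescaled maps of $M$ on faces contained in $\partial\Omega_d$ are already $(2d,\eps)$-maps. We then keep $L=M$ on those faces.

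\step{Step 2: Error and speed.}
On a cell with vertex $x$, the matrix $L(y)L(y)^*$ lies between $e^{\pm2K_d\eps}A(x)$, and thus between $e^{\pm(2K_d+1)\eps}A(y)$. The speed is at most $e^{K_d\eps}K_d/h$. Taking $1/h=\lceil C_d'\Lambda/\delta\rceil$, with $C_d'$ large, proves the upper bound.

\step{Step 3: Optimality.}
Let $E$ attain the maximum in \eqref{eq:gamma}, and take $A(x)=e^{\Lambda x_1E}$. Restrict $L$ to the first coordinate axis, parametrized by $t=\Lambda x_1$, and let $\sigma>0$ bound its speed in $t$. Fix $t=\min\{1,\eta/\sigma\}$, where $\eta$ is a small absolute constant. If $t<4\delta$, then $\sigma>\eta/(4\delta)$ and we are done. So assume $t\ge4\delta$.

Since $L(0)=I$, the logarithm $Y=\log L(t)$ is lower triangular with real diagonal, and $\|Y\|\le2\sigma t\le2\eta$. With $N=Y+Y^*$,
\[
L(t)L(t)^*-I=\int_0^1e^{sY}Ne^{sY^*}\,ds .
\]
For small $\eta$ this gives $\|\log(L(t)L(t)^*)-N\|\le\|N\|/6$. Operator monotonicity of the logarithm and \eqref{eq:track} give $\|\log(L(t)L(t)^*)-tE\|\le\delta$. Together,
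\[
\|N-tE\|\le\delta+(t+\delta)/5\le t/2 .
\]
Hence $2\sigma t\ge\|Y\|=\|\Phi(N)\|\ge\gamma_nt/2$, so $\sigma\ge\gamma_n/4$.
\end{proof}

\begin{corollary}[Positive semi-definite families]\label{cor:psd}
Let $A:\Omega_d\to\mathcal A_n$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and let $0<\delta\le1$. There is a map $L:\Omega_d\to\G_n$ with
\[
\|A(x)-L(x)L(x)^*\|\le\delta,\qquad\|L(x)-L(y)\|\le C_d\,\Lambda\,\delta^{-2}|x-y|,
\]
where $C_d$ depends only on $d$.
\end{corollary}

\begin{proof}
The family $A+\frac\delta2I$ has norm at most $3/2$ and satisfies \eqref{eq:rate} with rate $2\Lambda/\delta$. Apply Theorem~\ref{thm:pd} with relative error $\delta/6$.
\end{proof}

\section{A single map for all matrices}\label{sec:map}

The factor $L(x)$ above depends on the family, and not only on the matrix $A(x)$. This cannot be avoided. A \emph{$\delta$-Cholesky map} is any map $F$ from $\mathcal A_n$ to the lower triangular matrices with nonnegative diagonal such that
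\[
\|A-F(A)F(A)^*\|\le\delta\qquad\text{for all }A\in\mathcal A_n .
\]
We place no restriction on how $F$ is computed.

\begin{theorem}[Optimality of diagonal loading]\label{thm:map}
There are absolute constants $c,C,\delta_0>0$ such that, for $n\ge4$ and $0<\delta\le\delta_0$, every $\delta$-Cholesky map satisfies
\[
\Lip(F)\ge c\,\frac{\log n}{\delta}.
\]
The $\delta$-Cholesky map $F(A)=\chol(A+\delta I)$ satisfies $\Lip(F)\le C\delta^{-1}\log n$.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:derivative}, \eqref{eq:gamma} and the convexity of $\mathcal A_n$. For the lower bound, assume that $F$ is Lipschitz. We extract a block of $F$ that correlates with triangular truncation. Gaussian integration by parts transfers this correlation to an averaged derivative, which we test on the Hilbert transform.

\step{Step 1: A nearly singular family.}
Let $m=\lfloor n/2\rfloor$, and let $\eta\le1/4$ be an absolute constant to be chosen. Put $\delta_0=\eta/3$ and $\mu=\delta/\eta$. For real symmetric $Y$ of order $m$, with zero diagonal and $\|Y\|\le1/2$, define
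\[
A(Y)=\begin{bmatrix}\mu(I+Y)&\frac12\sqrt\mu\,I\\[2pt]\frac12\sqrt\mu\,I&\frac12I\end{bmatrix},
\]
padded with a zero row and column if $n$ is odd. The Schur complement of the second block is $\mu(\frac12I+Y)\succeq0$, and $\|A(Y)\|\le\frac32\mu+\frac12\le1$. Thus $A(Y)\in\mathcal A_n$.

Let $L_{11}$ and $L_{21}$ be the corresponding blocks of $F(A(Y))$. Then $L_{11}=\sqrt\mu\,M$, where $M=\chol(I+Z)$ and $\|Z-Y\|\le\eta$. Also $\|2L_{21}M^*-I\|\le2\eta$. Therefore
\[
G(Y):=I-2L_{21}^*=R+O(\eta),\qquad R:=I-M^{-1}.
\]
Extend $G$ to $\|Y\|>1/2$ by $G(Y)=G(Y/(2\|Y\|))$. The extended map is bounded by an absolute constant, and
\begin{equation}\label{eq:lipG}
\Lip(G)\le4\mu\Lip(F).
\end{equation}

\step{Step 2: Correlation.}
We claim that, for all real symmetric $Y$ with zero diagonal,
\begin{equation}\label{eq:corr}
\operatorname{Re}\sum_{i\ne j}\sgn(i-j)\,G(Y)_{ij}Y_{ij}\ \ge\ \tfrac12\|Y\|_F^2-Cm\|Y\|\big(\|Y\|^2+\eta\big).
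\end{equation}
For $\|Y\|>1/2$ this follows from the boundedness of $G$. Suppose that $\|Y\|\le1/2$. By the Cauchy--Schwarz inequality, replacing $G$ by the lower triangular matrix $R$ changes the left side by $O(m\eta\|Y\|)$. The left side then becomes $\frac12\tr((R+R^*)Y)$. Now
\[
R+R^*=I-(I+Z)^{-1}+R^*R=Z+O(\|Z\|^2)+R^*R .
\]
The map $\Phi$ is a contraction in the Frobenius norm. Integrating \eqref{eq:derivative} along $I+tZ$ therefore gives $\|R\|_F^2=O(m\|Z\|^2)$. Since $|\tr(R^*RY)|\le\|R\|_F^2\|Y\|$, the claim follows.

\step{Step 3: Averaging.}
Let $X$ be real symmetric with zero diagonal and independent centered Gaussian entries $X_{ij}$, $i>j$, of variance
\[
\sigma_{ij}^2=\frac1{|i-j|\log2m}.
\]
Then $\mathbb E\|X\|_F^2\ge c_1m$ for an absolute $c_1>0$. The bound of Bandeira and van Handel \cite[Theorem~1.1]{BvH} is
\[
\mathbb E\|X\|\le C\Big(\max_i\big(\textstyle\sum_j\sigma_{ij}^2\big)^{1/2}+\max_{i,j}\sigma_{ij}\sqrt{\log m}\Big).
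\]
Here the right side is $O(1)$, and Gaussian concentration gives $\mathbb E\|X\|^3=O(1)$.

Let $\Psi$ be the expected derivative of $G$ at $\sqrt\eta\,X$. It is a linear map of norm at most $\Lip(G)$. For $i\ne j$, let $b_{ij}$ be the $(i,j)$ entry of $\Psi(e_ie_j^\top+e_je_i^\top)$. Integration by parts gives
\[
\mathbb E\big[G(\sqrt\eta X)_{ij}\sqrt\eta X_{ij}\big]=\eta\,\sigma_{ij}^2b_{ij}.
\]
Take expectations in \eqref{eq:corr} with $Y=\sqrt\eta X$, and divide by $\eta$. If $\eta$ is small enough, then
\begin{equation}\label{eq:sum}
\frac1{\log2m}\operatorname{Re}\sum_{i\ne j}\frac{b_{ij}}{i-j}\ \ge\ \frac{c_1m}2-Cm\sqrt\eta\ \ge\ \frac{c_1m}4 .
\end{equation}

\step{Step 4: Testing.}
Let $H$ be real symmetric with zero diagonal. Averaging $D\Psi(DHD)D$ over all sign matrices gives the entrywise product $b\circ H$. Hence $\|b\circ H\|\le\Lip(G)\|H\|$.

The matrix $J$ with entries $1/(i-j)$ and zero diagonal has norm at most $\pi$, by Hilbert's inequality. Let $P$ be a uniformly random coordinate projection, and take $H=PJ(I-P)+(PJ(I-P))^\top$. Then $\|H\|\le\pi$, and
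\[
\frac14\Big|\sum_{i\ne j}\frac{b_{ij}}{i-j}\Big|=\big|\mathbb E\,\mathbf1^\top P(b\circ H)(I-P)\mathbf1\big|\le\pi m\Lip(G).
\]
With \eqref{eq:sum}, this gives $\Lip(G)\ge c_1\log(2m)/(16\pi)$. The theorem follows from \eqref{eq:lipG} and $\mu=\delta/\eta$.
\end{proof}

In particular, if the finite-time map of \cite{MS} attains accuracy $\delta\le\delta_0$ on $\mathcal A_n$ for some horizon $T$, its worst-case sensitivity is at least a constant multiple of that of diagonal loading by $\delta$. The same holds for every other choice of scalar dynamics.

\section{Applications}\label{sec:applications}

\subsection{Finite-time flows}

The evolution time of a dynamical system can be compared across dimensions once its speed is normalized. Consider triangular flows
\[
\dot L=LX(t),\qquad L(0)=I,\qquad\|X(t)\|\le1 .
\]
For $A\succ0$, apply Theorem~\ref{thm:pd} to the curve $x\mapsto A^x$, with $\delta=1/4$ and both endpoints exact. After rescaling time, some flow of this form reaches $\chol(A)$ in time $O(1+\|\log A\|)$. No such flow can take less than $\beta(\chol(A))=\frac12\|\log A\|$.

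For $A\in\mathcal A_n$, apply this to $(1-\mu)A+\mu I$ with $0<\mu\le1$. For each $T$ we obtain a flow, depending on $A$ and $T$, with
\[
\|A-L(T)L(T)^*\|\le Ce^{-cT},
\]
where $c$ and $C$ are absolute constants.

\subsection{Operators}

Let $\mathcal T$ be the algebra of bounded lower triangular operators on $\ell^2(\mathbb N)$. Let $\G_\infty$ be the group of elements that are invertible in $\mathcal T$ and have positive diagonal. Let $\mathcal P$ be the set of positive invertible operators. All these sets carry the norm topology.

Factoring leading sections shows that $L\mapsto LL^*$ is a continuous bijection from $\G_\infty$ onto $\mathcal P$. Its inverse is discontinuous, as a consequence of \eqref{eq:gamma}. The convexity of $\mathcal P$ therefore gives no direct information about the topology of $\G_\infty$.

\begin{theorem}[Operators]\label{thm:operators}
Over $\mathbb R$ or $\mathbb C$, the following statements hold.
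\begin{enumerate}
\item[(a)] For every nonempty open convex set $W\subset\mathcal P$, the set $\G_W=\{L\in\G_\infty:LL^*\in W\}$ is contractible. In particular, $\G_\infty$ is contractible.
\item[(b)] The invertible group of $\mathcal T$ deformation retracts onto the group of diagonal unitaries. Over $\mathbb C$, it is connected, its fundamental group is the group of bounded integer sequences, and its higher homotopy groups vanish.
\item[(c)] For every $\delta>0$ there is a continuous map $F$ from the bounded positive semi-definite operators into $\G_\infty$ with $\|A-F(A)F(A)^*\|\le\delta$ for all $A$. If $\delta\le\delta_0$, no such map is Lipschitz on $\{0\preceq A\preceq I\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We pass to the limit in Theorem~\ref{thm:pd} to prove (a), and deduce the other statements from it.

\step{Step 1: Contractibility.}
The set $\G_W$ is a nonempty open subset of the real Banach space of elements of $\mathcal T$ with real diagonal. Such a set is contractible if all its homotopy groups vanish \cite{Palais}. By openness, every continuous map $\partial\Omega_d\to\G_W$ is homotopic to a Lipschitz map $f$. It remains to extend $f$ to the cube.

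Extend $ff^*$ by coning to a Lipschitz map $A:\Omega_d\to W$. Its range is compact. Hence its leading $n\times n$ sections satisfy \eqref{eq:rate} and the boundary hypothesis of Theorem~\ref{thm:pd}, with $\Lambda$ independent of $n$. On the boundary, their exact factors are the sections of $f$.

For fixed $\delta$, the theorem gives maps $L_n$ such that $\|L_n\|$, $\|L_n^{-1}\|$ and $\Lip(L_n)$ are bounded independently of $n$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges entrywise to a map $L$. Each leading section of $L_n^{-1}$ or $L_nL_n^*$ depends only on the same section of $L_n$. Therefore $L$ is a Lipschitz map into $\G_\infty$ that extends $f$ and satisfies $e^{-\delta}A\preceq LL^*\preceq e^\delta A$. For small $\delta$, compactness shows that its range lies in $\G_W$.

\step{Step 2: The invertible group.}
Factoring out the phases of the diagonal entries identifies the invertible group of $\mathcal T$, as a topological space, with the product of $\G_\infty$ and the diagonal unitaries. Over $\mathbb C$, the latter group is the quotient of the Banach space of bounded real sequences by the discrete subgroup of bounded integer sequences. This proves (b).

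\step{Step 3: A continuous map.}
Choose a locally finite cover of the semi-definite cone by nonempty open sets $O_i$ of diameter less than $\delta/2$, and choose points $A_i\in O_i$. A subordinate partition of unity defines a continuous map $\nu$ into the nerve of the cover.

For a simplex $\sigma$ of the nerve, let $W_\sigma$ consist of the elements of $\mathcal P$ at distance less than $\delta/2$ from the convex hull of $\{A_i:i\in\sigma\}$. These sets are nonempty, open and convex, and they increase with $\sigma$. By (a) and induction on dimension, there is a continuous map $g$ on the nerve with $g(\sigma)\subset\G_{W_\sigma}$ for every $\sigma$. Then $F=g\circ\nu$ has error at most $\delta$.

Finally, suppose that such a map is Lipschitz on $\{0\preceq A\preceq I\}$. The leading section of $F(A\oplus0)$ is then a $\delta$-Cholesky map on $\mathcal A_n$ whose Lipschitz constant is bounded independently of $n$. For $\delta\le\delta_0$ this contradicts Theorem~\ref{thm:map}.
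\end{proof}

\section{Discussion}

A reconstruction error removes the dependence on dimension from the Cholesky factorization of any Lipschitz family of contractions with a fixed number of parameters. It does not do so for a factor that depends only on the current matrix. In that setting, no regularization improves on the worst-case conditioning of diagonal loading by more than a constant. For operators, the two results say that approximate Cholesky factorization can be made continuous but, at small error, not Lipschitz.

Several questions remain. The constant $C_1$ can be extracted from Proposition~\ref{prop:path}, but the argument for $d\ge2$ gives no explicit constant and no efficient algorithm. We do not know how $C_d$ must grow with $d$, or whether the power $\delta^{-2}$ in Corollary~\ref{cor:psd} is optimal. The homotopy type is determined here only for the standard nest of $\ell^2(\mathbb N)$. Lastly, all results concern exact arithmetic, so they leave open the floating-point questions raised in \cite{MS}.

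\end{document}
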